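# Learning Aided by Arbitrary Context Has Rate 0 or 1/k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner receives $n$ distinct computable functions from a class and tries to identify as many as possible in the limit, with each function serving as context for the others. We determine the possible asymptotic values of the fraction it can guarantee. For every class, and for both **Ex**- and **Bc**-identification, this fraction converges to $0$ or to $1/k$ for a positive integer $k$. Every rate $1/k$ with $k\ge2$ is attained outside **Bc** under hyperrobustness, the requirement introduced by Ott and Stephan to exclude coding tricks. Under this requirement, arbitrary context takes **Ex**-learning beyond identification by enumeration exactly when at most half of the inputs have to be identified. We also show that inclusion between the criteria "**Ex**-identify $a$ out of $b$" is decidable, and that every noninclusion has a robust witness. Finally, for each $\varepsilon>0$ there is a class of rate $1/2$ on which the guaranteed number of successes eventually falls short of $n/2$ by at least $n^{1/2-\varepsilon}$.

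## 1 Introduction

Multitask learning rests on the expectation that related tasks are easier to learn together than apart [3, 5]. In inductive inference, additional tasks, called *contexts*, can even make an unlearnable class learnable. This was shown by Angluin, Gasarch, and Smith [2] and by Kinber, Smith, Velauthapillai, and Wiehagen [13]. Their examples store the solution of one task in the data of another. Case, Jain, Ott, Sharma, and Stephan [6] gave examples that survive every computable transformation of the data, but observed that these still use a subtler kind of coding.

These existence theorems leave two basic questions. How much can context achieve for an arbitrary class as the number of tasks grows? And how much of the benefit remains when the subtler coding is removed too? We answer both for the model of *arbitrary context* from [6]. In this model, a class is in $(a,b)\mathbf{Ex}$ if one machine, given any $b$ distinct members of the class, converges to correct programs for at least $a$ of them.

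### 1.1 Robust and Hyperrobust Identification

Following a proposal of Bārzdiņš, Fulk [10] called a class *robustly* learnable if its image under each general recursive operator is learnable. An operator can erase a program stored as a function value. It cannot always erase a program stored as the position at which a function leaves a fixed path [12], and the examples of [6] exploit this.

Ott and Stephan [17] therefore required a single learner to handle the images under all primitive recursive operators. This notion, *hyperrobust* learning, has the property that Bārzdiņš expected: a class is hyperrobustly **Ex**-learnable exactly when it can be identified by enumeration. They also found that hyperrobustness severely limits learning from a *selected* context. We show that it leaves considerable room for learning from *arbitrary* context.

### 1.2 Results and Earlier Work

Our main theorem, in Section 3, says that the fraction of tasks which can be guaranteed tends to one of
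$$1,\ \tfrac12,\ \tfrac13,\ \tfrac14,\ \dots,\ 0.$$
No assumption is made on the class. For example, a learner that guarantees 34 out of 100 tasks can be converted into one that guarantees 49.9 percent of any sufficiently large number of tasks. A learner that guarantees 51 out of 100 can be converted into one that misses at most 98 tasks, however many are presented.

The same breakpoints occur in Pitt's theorem on probabilistic and team inference [18, 19]. There, all conjectures concern one function and can be combined. Here, the conjectures concern different functions, and a deterministic learner must distribute its successes among them for every choice of inputs. The threshold $1/2$ also has a precedent in Trakhtenbrot's theorem on frequency computation [21]. In that setting, counting arguments of Vapnik–Chervonenkis type (see [4]) raise any nontrivial frequency for a set to nearly $1/2$. Our proof reduces learning to a finite game and wins the game by repeated use of the product Ramsey theorem.

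In Section 4 we construct, for each $k\ge2$, a class on which $\lfloor n/k\rfloor$ out of $n$ functions can be **Ex**-identified hyperrobustly, and no larger number can be guaranteed even with **Bc**-identification. It follows that hyperrobust $(a,b)\mathbf{Ex}$-learning goes beyond enumeration if and only if $2a\le b$. That hyperrobust *teams* go beyond enumeration was shown in [17]. A team has several attempts at each function, whereas our learner has one.

In Section 5 we show that a monotone version of the game decides whether $(a,b)\mathbf{Ex}\subseteq(c,n)\mathbf{Ex}$, and that every noninclusion holds robustly. Theorem 3.4 of [6] is the case $b=a+1$, $c=n=1$. The idea of using finite games for such inclusion problems is due to Kummer and Stephan [15], who studied parallel learning without mind changes. We then use geometric discrepancy to show that, in contrast to Pitt's theorem, the rate law needs an unbounded error term.

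## 2 Preliminaries

We write $\omega$ for the natural numbers, $REC$ for the total computable functions, $\varphi_0,\varphi_1,\dots$ for an acceptable programming system, and $K$ for the halting problem. The string $f(0)\dots f(s-1)$ is denoted by $f[s]$, and $\preceq$ is the prefix relation.

A machine **Ex**-identifies $f$ if its conjectures on $f[0],f[1],\dots$ converge to a program for $f$. It **Bc**-identifies $f$ if almost all of them are programs for $f$. The same symbols denote the collections of identifiable classes. **Num** consists of the subclasses of uniformly computable families of total functions. Throughout, $\mathbf I$ stands for **Ex** or **Bc**.

**Definition 2.1** ([6, 13]) Let $0\le a\le b$ and $b\ge1$. A class $S\subseteq REC$ is in $(a,b)\mathbf I$ if there is a machine which, given any pairwise distinct $f_1,\dots,f_b\in S$, outputs $b$ sequences of conjectures such that the $x$-th sequence $\mathbf I$-identifies $f_x$ for at least $a$ indices $x$.

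A *general recursive operator* is given by an oracle machine that maps every total function to a total function. For an effective list $\Psi=(\Psi_i)_{i\in\omega}$ of such operators, put $\Psi[S]=\{\Psi_i(f)\mid i\in\omega,\ f\in S\}$. The primitive recursive operators form such a list, and $[S]$ denotes the closure of $S$ under them.

**Definition 2.2** $S\in(a,b)\mathbf{RobI}$ if $\Theta(S)\in(a,b)\mathbf I$ for every general recursive operator $\Theta$. $S\in(a,b)\mathbf{HypI}$ if $\Psi[S]\in(a,b)\mathbf I$ for every effective list $\Psi$ of general recursive operators.

Our results on hyperrobustness remain true, with the same proofs, if only the list of primitive recursive operators is used, as in [17]. We need the following published results.

**Fact 2.3 (Freivalds and Wiehagen [9])** *One machine* **Ex***-identifies every $f\in REC$ when it is also given an upper bound on the least program for $f$.*

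It suffices to supply the bound in the limit, since the machine can be restarted whenever the bound changes.

**Fact 2.4 (Pitt [18], Pitt and Smith [19])** *If each member of $S$ is $\mathbf I$-identified by at least $a\ge1$ of $b$ fixed machines, then $S$ is a union of $\lfloor b/a\rfloor$ classes in $\mathbf I$.*

**Fact 2.5 (Ott and Stephan [17])** *$[S]\in\mathbf{Ex}$ if and only if $S\in\mathbf{Num}$.*

**Fact 2.6 (Product Ramsey theorem [11])** *For all $r,p,m$ there is an $L$ with the following property. If $|Z_1|,\dots,|Z_r|\ge L$, then every $p$-coloring of $Z_1\times\dots\times Z_r$ is constant on some $Z'_1\times\dots\times Z'_r$ with $Z'_i\subseteq Z_i$ and $|Z'_i|=m$.*

We also use the inclusion
$$(a,b)\mathbf I\subseteq(a-1,b-1)\mathbf I\qquad(a\ge1,\ b\ge2).\tag{1}$$
Finite classes belong to both sides. For an infinite class, fix $b$ of its members, find in the limit one that differs from all $b-1$ inputs, and supply it as an extra input.

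## 3 Learning From Many Contexts

**Definition 3.1** The *learning curve* of $S$ is $A_{\mathbf I}(S,n)=\max\{a\le n\mid S\in(a,n)\mathbf I\}$. Its *rate* is $\lim_n A_{\mathbf I}(S,n)/n$.

The next theorem shows in particular that this limit exists.

**Theorem 3.2** *For every $S\subseteq REC$ and $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, exactly one of the following holds.*

1. *$n-A_{\mathbf I}(S,n)$ is eventually constant.*
2. *There is an integer $k\ge2$ such that $n/k-o(n)\le A_{\mathbf I}(S,n)\le n/k$.*
3. *$A_{\mathbf I}(S,n)=0$ for all $n$.*

To build an $n$-ary learner from a $b$-ary one, we run the latter on all $b$-element subsets of the inputs. This gives many sequences of conjectures for each input. The new learner must decide which of these to combine: too few may omit all correct sequences, and too many may include one that ruins the combination. The following game isolates this decision.

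**Definition 3.3** Let $1\le a\le b$ and $1\le c\le n$. Put $\beta=\min(b,n)$ and $\alpha=\beta-(b-a)$, so that $(\alpha,\beta)=(a,b)$ when $n\ge b$. The *items* are the elements of $X=\{1,\dots,n\}$. A *token* is a pair $(D,x)$ with $x\in D\subseteq X$ and $|D|=\beta$. We call it a token *of* $D$ and *on* $x$.

The game $G(a,b,c,n)$ is played by Spoiler and Chooser in rounds $t=1,2,\dots$. Write $F_{<t}$ for the set of items chosen before round $t$.

Spoiler moves first in each round. He places a possibly empty set of tokens not placed before, and declares a set $B_t\subseteq F_{<t}$ *blocked*. A placed token on $x$ is *valid* in round $t$ unless $x\in B_t$ and the token was placed no later than the round in which $x$ was chosen. His move must satisfy:

- (S1) every $\beta$-element set $D$ has at least $\alpha$ valid tokens;
- (S2) $|F_{<t}\setminus B_t|<c$.

Chooser then chooses $F_t\subseteq X\setminus F_{<t}$ with $|(F_{<t}\cup F_t)\setminus B_t|\ge c$. A player with no legal move loses. In the *monotone* game, Spoiler must also obey $B_1\subseteq B_2\subseteq\cdots$.

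By (S2), every $F_t$ is nonempty, so a play has at most $n+1$ rounds. Hence the winner and a winning strategy can be computed. If Chooser wins the game, she also wins the monotone game.

**Lemma 3.4** *If Chooser wins $G(a,b,c,n)$, then $(a,b)\mathbf{Bc}\subseteq(c,n)\mathbf{Bc}$. If she wins the monotone game, then $(a,b)\mathbf{Ex}\subseteq(c,n)\mathbf{Ex}$.*

**Proof.** Let $S\in(a,b)\mathbf I$. By (1), some machine identifies at least $\alpha$ out of any $\beta$ distinct members of $S$; if $\alpha\le0$, any machine will do. Let distinct $f_1,\dots,f_n\in S$ be given. For a token $u=(D,x)$, let $h_u(0),h_u(1),\dots$ be the conjectures for $f_x$ when this machine reads the functions indexed by $D$. Call $u$ *good* if these conjectures $\mathbf I$-identify $f_x$. Every $D$ has at least $\alpha$ good tokens.

We associate *events* with each token $u$.

- For **Bc**, the event "$u$ is safe" says that almost all $h_u(s)$ compute subfunctions of $f_x$.
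- For **Ex**, the event "$u$ is safe" says that $h_u$ converges. A second event, "$u$ is wrong", says that it converges to a program which does not compute $f_x$.

Good tokens are safe. Each event has the form $\exists v\,\forall z\,R(v,z)$ with $R$ decidable from the inputs. At stage $s$, give it a counter equal to the least $v<s$ not yet refuted, or $s$ if there is none. The counters of true events converge and the others tend to infinity. List the events by increasing counter, breaking ties in a fixed way. At almost every stage, the list begins with one fixed sequence $\Lambda$ consisting of exactly the true events.

At each stage the new learner starts a fresh play and scans the current list from left to right. Before the first entry and after each entry, it repeats the following for as long as Spoiler's move is legal.

> Spoiler places all unplaced tokens whose safety event has been read. For **Bc**, he blocks the first set that makes the move legal, if there is one. For **Ex**, he blocks those chosen items $x$ for which "$u$ is wrong" has been read for every $u\in W_x$. Chooser answers by her winning strategy. For each newly chosen $x$, let $W_x$ be the set of tokens on $x$ placed so far.

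For **Ex**, the blocked sets increase, so the play is monotone. In both cases Chooser always has an answer.

Consider the play when $\Lambda$ has been completely processed. Let $F$ be the set of chosen items, and let $B$ consist of those $x\in F$ for which $W_x$ contains no good token. For **Ex**, this is exactly the set Spoiler would now block. Suppose he placed all remaining safe tokens and blocked $B$. Every good token would be valid, so (S1) would hold. Since no further move was made, (S2) fails. Thus $|F\setminus B|\ge c$.

For $x\in F\setminus B$, the set $W_x$ is the same at almost all stages. It consists of safe tokens and includes a good one. For **Bc**, the learner outputs at stage $s$ a program that runs all $h_u(s)$ with $u\in W_x$ in parallel and returns the first value obtained. Almost all of these programs compute $f_x$. For **Ex**, the number $\max\{h_u(s)\mid u\in W_x\}$ converges to an upper bound on a program for $f_x$, and Fact 2.3 applies. Where $W_x$ is undefined or empty, the learner outputs $0$. □

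**Lemma 3.5** *If $2a>b$ and $n\ge b$, then Chooser wins $G(a,b,n-2(b-a),n)$.*

**Proof.** Put $d=b-a$, so that $b\ge2d+1$. Chooser takes $F_1=X$. In round 2, Spoiler must block at least $2d+1$ items. Take a $b$-element set $D$ containing $2d+1$ of them. All but at most $d$ tokens of $D$ were placed in round 1. Hence at least $d+1$ tokens of $D$ are now invalid, contrary to (S1). □

The next lemma is the main step. Chooser maintains about $n/k$ chains of chosen items, and extends a chain only when all its members are blocked. She extends it by an item that Spoiler's tokens do not distinguish from the items she keeps in reserve for later extensions.

**Lemma 3.6** *Let $(k+1)a>b$ and $0<\varepsilon<1/k$. For all sufficiently large $n$, Chooser wins $G(a,b,\lceil(1/k-\varepsilon)n\rceil,n)$.*

**Proof.** Put $\theta=\varepsilon/(2k+2)$, $r_k=\lceil b/\theta\rceil$ and $w_k=1$. For $j=k,\dots,1$, let $L_j$ be given by Fact 2.6 for
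$$r=r_j,\qquad m=kw_j,\qquad p=2^{b(kr_jw_j)^b},$$
and choose integers
$$r_{j-1}\ge2r_j/\theta,\qquad w_{j-1}\ge2L_j/\theta.\tag{2}$$
All these numbers except $w_0$ are fixed independently of $n$. For large $n$, we may take $w_0=\lfloor n/(kr_0)\rfloor$.

*Groups.* A *chain* is a sequence of chosen items. Chooser maintains disjoint *groups*. A group of *depth* $j\le k$ has $r_j$ disjoint *cells* and carries round numbers $t_1<\dots<t_j$. Each cell consists of some number $v\le w_j$ of disjoint chains of length $j$, together with $(k-j)v$ unchosen *reserve* items. The $i$-th item of a chain has *level* $i$, and reserve items have level $j+1$.

A *transversal* is a set $D$ of $b$ items from different cells of one group. Its *pattern* $\pi_t(D)$ is the set of cells containing an $x\in D$ for which $(D,x)$ has been placed by round $t$. Every group of depth $j$ will satisfy the following for $1\le i\le j$.

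- (I1) All its items of level $i$ were chosen in round $t_i$, and all its items of lower level belong to $B_{t_i}$.
- (I2) Replacing an item of level at least $i$ in a transversal by another item of level at least $i$ from the same cell does not change $\pi_{t_i}$.

Initially there is one group, of depth $0$. Each of its cells has $w_0$ empty chains and $kw_0$ reserve items. The total number of chains is $C=r_0w_0\ge n/k-r_0$, and it never changes.

*The strategy.* In round $t$, call a chain *blocked* if all its items belong to $B_t$. In particular, empty chains are blocked. Suppose that a group of depth $j<k$ has $r=r_{j+1}$ cells with at least $L_{j+1}$ blocked chains each. Chooser then performs the following *promotion*.

Put $w=w_{j+1}$ and select $w$ blocked chains in each of these cells. Let $Z_1,\dots,Z_r$ be the reserves of the cells; each has at least $L_{j+1}$ elements. For $(z_1,\dots,z_r)\in Z_1\times\dots\times Z_r$, consider the transversals made of the $z_i$ and the items in the selected chains. Such a transversal is described by naming $b$ cells and one of $jw+1\le kw$ positions in each. Color $(z_1,\dots,z_r)$ by the table that assigns to each description the pattern $\pi_t$ of the transversal described. There are at most $2^{b(krw)^b}$ colors. So the coloring is constant on a product of sets $Z'_i\subseteq Z_i$ of size $(k-j)w$.

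Move the selected chains and the sets $Z'_i$ into the $r$ cells of a new group of depth $j+1$. It inherits $t_1,\dots,t_j$, and $t_{j+1}=t$. In each new cell, Chooser chooses $w$ items from $Z'_i$ and appends one to each chain. The rest of $Z'_i$ is the reserve of that cell.

Both groups have reserves of the required size, and they inherit (I1) and (I2) for $i\le j$. In the new group, (I1) holds for $i=j+1$ because the selected chains were blocked. Property (I2) holds for $i=j+1$ because the coloring is constant on the product.

A promoted chain is no longer blocked in round $t$, as its last item has just been chosen. Chooser performs promotions until none is possible, and $F_t$ is the set of items chosen in them. It remains to show that this answer is legal.

*Claim. A group of depth $k$ has fewer than $b$ blocked chains.*

Suppose that $b$ of its chains are blocked in round $t$. Then $t>t_k$, and the chains lie in different cells because $w_k=1$. Let $D_1$ consist of their items of level $1$. For $i<k$, obtain $D_{i+1}$ from $D_i$ by moving to the item of level $i+1$ in each of these chains whose cell is outside $\pi_{t_i}(D_i)$.

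By induction on $i$, the items replaced in this step have level $i$. Indeed, a cell that stopped at level $\ell<i$ belongs to $\pi_{t_\ell}(D_\ell)$. By (I2), this set equals $\pi_{t_\ell}(D_i)$, which is contained in $\pi_{t_i}(D_i)$. So, again by (I2), the step preserves $\pi_{t_1},\dots,\pi_{t_i}$.

Put $D=D_k$ and $t_{k+1}=t$. Let $P_0=\emptyset$ and $P_i=\pi_{t_i}(D)$ for $1\le i\le k+1$. For $\ell\le k$, a cell in $P_\ell\setminus P_{\ell-1}$ contributes its item of level $\ell$ to $D$. That item was chosen in round $t_\ell$, and its token was placed by then. The item is blocked in each of the rounds $t_{\ell+1},\dots,t_{k+1}$, by (I1) and by our supposition. Its token is therefore invalid in all these rounds.

Thus, in round $t_i$, all valid tokens of $D$ come from $P_i\setminus P_{i-1}$. By (S1), each of these $k+1$ disjoint sets has at least $a$ elements. This gives $b\ge(k+1)a$, a contradiction, and the claim follows.

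When no promotion is possible, a group of depth $j<k$ has at most
$$r_{j+1}w_j+r_jL_{j+1}\le\theta r_jw_j$$
blocked chains, by (2). By the claim, the bound $\theta r_jw_j$ also holds for $j=k$. Each group of depth $j$ is created with $r_jw_j$ chains, and a chain enters at most one group of each depth. So at most $C/(r_jw_j)$ groups of depth $j$ are ever created.

Hence at most $(k+1)\theta C=\varepsilon C/2$ chains are blocked. Each other chain contains a chosen item outside $B_t$. For large $n$, the number of such items is at least
$$(1-\varepsilon/2)(n/k-r_0)\ge(1/k-\varepsilon)n.$$
Chooser can therefore always answer, and she wins. □

**Proof of Theorem 3.2.** The three cases exclude one another. Write $A(n)=A_{\mathbf I}(S,n)$, and suppose that $A$ is not identically zero. Let $k\ge1$ be least such that $(k+1)A(b)>b$ for some $b$. Then $A(n)\le n/k$ for all $n$.

If $k\ge2$, Lemmas 3.4 and 3.6 give case 2. If $k=1$, Lemmas 3.4 and 3.5 show that $n-A(n)$ is bounded. It is nondecreasing by (1), so case 1 holds. □

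The inclusions used in this proof can be applied to each $\Theta(S)$ and each $\Psi[S]$, with parameters independent of the operators. Hence Theorem 3.2 also holds for the robust and hyperrobust learning curves.

## 4 Hyperrobust Learning From Arbitrary Contexts

Every class in **Ex** has rate $1$. We now show that all rates $1/k$ with $k\ge2$ occur, even hyperrobustly.

**Theorem 4.1** *For every $k\ge2$ there is a class $U_k\in(1,k)\mathbf{HypEx}$, closed under primitive recursive operators, such that for all $n$,*
$$A_{\mathbf{Ex}}(U_k,n)=A_{\mathbf{Bc}}(U_k,n)=\lfloor n/k\rfloor.$$

The upper bound will come from a comparison with teams.

**Lemma 4.2** *If $a\ge1$ and $[S]\in(a,b)\mathbf I$, then $[S]$ is a union of $\lfloor b/a\rfloor$ classes in $\mathbf I$.*

**Proof.** Given $f\in[S]$, prefix it with each of the values $1,\dots,b$. Run the parallel learner on these $b$ distinct members of $[S]$, and translate its conjectures back by a shift. At least $a$ of the resulting $b$ machines identify $f$. Now apply Fact 2.4. □

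We shall diagonalize against all teams of $k-1$ machines. As in the team hierarchy of Smith [20], each diagonalization has $k$ possible outcomes. As in [17], we use computable trees to keep track of images under operators. The additional idea is to make all outcomes depend monotonically on one unknown parameter. Then, among any $k$ diagonalizations, one outcome can be guessed correctly.

**Proof of Theorem 4.1.** Put $q=k-1$. A *predictor* is a partial computable function $P$ on binary strings. It *predicts* $f$ if $P(f[y])=f(y)$ for almost all $y$. It *errs* on $\rho$ at $y$ if $P(\rho[y])$ is defined and differs from $\rho(y)$. If $M$ **Bc**-identifies $f$, then $\sigma\mapsto\varphi_{M(\sigma)}(|\sigma|)$ predicts $f$. Fix an effective list of all teams of $q$ predictors.

*Construction.* A *node* is a string $w\in\{0,\dots,q\}^*$, and it works against team number $|w|$. For $\delta\in\{0,\dots,q\}^\omega$, use the lexicographic order to define
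$$\lambda(w,\delta)=\begin{cases}q&\text{if }w<\delta[|w|],\\ \delta(|w|)&\text{if }w=\delta[|w|],\\ 0&\text{if }w>\delta[|w|].\end{cases}$$
This value depends only on $\delta[|w|+1]$ and is nondecreasing in $\delta$.

At stage $s$, every node $w$ *acts* at some level in $\{0,\dots,q\}$ and selects a binary string $\tau_{w,s}$ of length $s$ from the tree
$$T_w=\{\rho\in\{0,1\}^*\mid\text{for all }y<|\rho|,\ \rho(y)=1\text{ implies }\rho[y]=\tau_{w,y}\}.$$
The strings of length $s$ in $T_w$ are determined before stage $s$. Among them is the *default* string $\tau_{w,s-1}0$, or the empty string if $s=0$.

Let $m(w,j,s)$ be one more than the last stage before $s$ at which $w$ acted at level at least $j$, or $0$ if there is none. A string $\rho\in T_w$ of length $s$ is *$j$-suitable* if

- it agrees with the default string below $m(w,j,s)$, and
- at least $j$ members of team $|w|$ are seen, within $s$ steps, to err on $\rho$ at positions $\ge m(w,j,s)$.

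The default string is $0$-suitable. Define $\delta_s$ by recursion: $\delta_s(e)$ is the largest $j\le q$ such that the node $\delta_s[e]$ has a $j$-suitable string. Each node $w$ acts at level $\lambda(w,\delta_s)$. If $w\preceq\delta_s$, it selects the first string suitable for that level. Otherwise it selects the default string. The action of $w$ depends only on the histories of its prefixes, so the construction is uniformly computable.

Let $\delta^*$ be the sequence such that $\delta^*[e]$ is the greatest string occurring infinitely often as $\delta_s[e]$. By monotonicity, the highest level at which $w$ acts infinitely often is
$$\ell(w)=\lambda(w,\delta^*).$$
Call a stage *late* for $w$ if it comes after all actions of $w$ above level $\ell(w)$. If $w$ acts at level $\ell(w)$ at a late stage $s$, then all its later selections extend $\tau_{w,s}0$. So the selections converge to a branch $f_w$ of $T_w$. A program for $f_w$ can be computed from $w$, $\ell(w)$ and any late stage.

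A branch of $T_w$ with infinitely many ones extends infinitely many $\tau_{w,s}$, and therefore equals $f_w$. All other branches have the form $\sigma0^\omega$. Put $S=\{f_w\mid w\text{ a node}\}$ and $U_k=[S]$.

*The upper bound.* Fix $e$, and put $w=\delta^*[e]$ and $j=\ell(w)$. We show that no member of team $e$ predicts $f_w$. We have $w\preceq\delta_s$ infinitely often, and $w<\delta_s[e]$ only finitely often.

If $j>0$, almost all actions of $w$ at level $j$ therefore select $j$-suitable prefixes of $f_w$, and $m(w,j,s)$ tends to infinity. So there is a set $J$ of $j$ team members that each err infinitely often on $f_w$. If $j=0$, take $J=\emptyset$.

Suppose a member $P\notin J$ predicts $f_w$. Then $j<q$, and $m(w,j+1,s)$ has a final value $m$. Take a sufficiently large late stage $y\ge m$ at which $w$ acts at level $j$. Then $f_w[y+1]=\tau_{w,y}0$ and $P(\tau_{w,y})=0$. Also, every member of $J$ errs on $\tau_{w,y}$ at a position $\ge m$. For all large $s$, the string $\tau_{w,y}10^{s-y-1}$ is thus $(j+1)$-suitable. So $w$ acts above level $j$ infinitely often, a contradiction.

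Hence $U_k$ is not a union of $k-1$ classes in **Bc**. By Lemma 4.2, $A_{\mathbf{Bc}}(U_k,n)\le n/k$.

*Learning with a correct level.* Fix an effective list $\Psi$, and let $g\in\Psi[S]$. Say that $(i,w)$ *fits* $g$ if $g=\Psi_i(h)$ for some branch $h$ of $T_w$. By König's lemma, $(i,w)$ fails to fit exactly when, for some $s$, every string of length $s$ in $T_w$ has a $\Psi_i$-image that contradicts $g$. This is eventually observed. A learner can therefore find in the limit the least pair $(i,w)$ that fits $g$.

Suppose it is also told $\ell(w)$. Then it finds a late stage in the limit, and hence a program for $f_w$. The function $g$ occurs in the uniformly computable family consisting of $\Psi_i(f_w)$ and all $\Psi_i(\sigma0^\omega)$. The learner identifies $g$ by conjecturing the first member of this family not yet seen to contradict the data.

*Guessing one level out of $k$.* Given $k$ inputs, find their nodes $w_1,\dots,w_k$ in the limit. The sets
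$$I_x(j)=\{\delta\mid\lambda(w_x,\delta)\le j\}$$
are initial segments of one linear order, and inclusion between them is decidable. For $j=0,\dots,q$ in turn, assign level $j$ to an unassigned input $x_j$ for which $I_{x_j}(j)$ is largest. This is the moving-knife rule of fair division [8].

Let $j$ be least with $\delta^*\in I_{x_j}(j)$. It exists because $j=q$ qualifies. If $j=0$, then $\ell(w_{x_0})=0$. Otherwise,
$$\delta^*\notin I_{x_{j-1}}(j-1)\supseteq I_{x_j}(j-1),$$
so $\ell(w_{x_j})=j$. In either case one input receives its correct level and is identified.

Thus $\Psi[S]\in(1,k)\mathbf{Ex}$ for every $\Psi$. Composing lists gives $U_k\in(1,k)\mathbf{HypEx}$. By splitting $n$ inputs into sets of size $k$, we obtain $U_k\in(\lfloor n/k\rfloor,n)\mathbf{HypEx}$, which completes the proof. □

Since $REC$ contains every $U_k$, it falls under case 3 of Theorem 3.2. We also obtain the exact range in which arbitrary context helps a hyperrobust **Ex**-learner.

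**Corollary 4.3** *Let $1\le a\le b$. If $2a>b$, then $(a,b)\mathbf{HypEx}=\mathbf{Num}$. If $2a\le b$, then $(a,b)\mathbf{HypEx}\not\subseteq\mathbf{Bc}$.*

**Proof.** If $S\in\mathbf{Num}$, then each $\Psi[S]$ is in **Num**, so $S\in(a,b)\mathbf{HypEx}$. For $2a>b$, the converse follows from Lemma 4.2 and Fact 2.5. For $2a\le b$, take $U_2$. □

## 5 Comparing The Criteria

We now show that the monotone game describes inclusion between the **Ex**-criteria exactly.

**Theorem 5.1** *For $1\le a\le b$ and $1\le c\le n$, the following are equivalent.*

1. $(a,b)\mathbf{Ex}\subseteq(c,n)\mathbf{Ex}$.
2. $(a,b)\mathbf{RobEx}\subseteq(c,n)\mathbf{RobEx}$.
3. $(a,b)\mathbf{RobEx}\subseteq(c,n)\mathbf{Bc}$.
4. *Chooser wins the monotone game $G(a,b,c,n)$.*

*In particular, these inclusions are decidable from $a,b,c,n$.*

We need two lemmas. The first defeats a single machine, and the second combines these diagonalizations robustly.

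**Lemma 5.2** *Suppose Spoiler wins the monotone game $G(a,b,c,n)$. Let $M$ be a possibly partial $n$-ary machine, and let $\eta_1,\dots,\eta_n$ be distinct strings of equal length. There are computable functions $f_x\succeq\eta_x$, and a sequence of conjectures $h_{D,x}$ for each token, such that:*

- *on input $(f_1,\dots,f_n)$, the machine $M$* **Bc***-identifies fewer than $c$ of the functions;*
- *for each $D$, at least $\alpha$ of the sequences $h_{D,x}$ converge to a program for the corresponding $f_x$.*

*The sequences $h_{D,x}$ are computable uniformly from $a,b,c,n,M,\eta_1,\dots,\eta_n$.*

**Proof.** At the beginning of stage $s\ge|\eta_1|$, we have strings $\gamma_1,\dots,\gamma_n$ of length $s$, initially the $\eta_x$. We also have a finished play in which Spoiler follows a fixed winning strategy, so that Chooser has no answer in the last round. Each round $j$ has a *stamp* $s_j$, initially $|\eta_1|$. To start or complete a play, we let Chooser always take her first legal answer.

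If $x$ is blocked in the current play, and round $j$ is the first to block it, its *window* is $\{y\mid s_j\le y<s\}$. Otherwise its window is empty. The *prediction* for $x$ at $y$ is the value at $y$ of the $x$-th conjecture of $M$ on $(\gamma_1[y],\dots,\gamma_n[y])$.

*Stage $s$.* Look for an item $x$ and a position $y$ in its window whose prediction is obtained within $s$ steps. If there are any, take such a pair with $x\in F_i$ for the least possible $i$, and *attack round $i$* as follows.

1. Make $\gamma_x(y)$ different from the prediction.
2. Replace $F_i$ by the next legal answer in a fixed cyclic order.
3. Discard the later rounds and complete the play anew, giving all rounds after $i$ the stamp $s$.

Whether or not there is an attack, append $0$ to every $\gamma_x$.

*Convergence.* Let $t$ be the least round attacked infinitely often. If there are only finitely many attacks, let $t$ be the last round of the final play. From some stage on, the play up to and including Spoiler's move in round $t$ is fixed, and so are $s_1,\dots,s_t$.

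If there are infinitely many attacks, then from that stage on all changes occur at positions at least $s_{t+1}$, and $s_{t+1}$ increases to infinity. In either case, each $\gamma_x$ converges to a computable function $f_x\succeq\eta_x$.

*Failure of $M$.* Let $H$ be the set of $x$ for which $M$ **Bc**-identifies $f_x$. For $x\in H$, almost all predictions on the final data are defined and correct. No such $x$ lies in $B_t$. Otherwise its window would have a fixed left end, and it would eventually cause another attack on a round before $t$.

Suppose $|H|\ge c$. Then $H\setminus F_{<t}$ is a legal answer in round $t$. So $t$ is not the last round, and it is attacked infinitely often. By the cyclic order, infinitely many of these attacks occur while $F_t=H\setminus F_{<t}$. Each sufficiently late one produces a wrong prediction for a member of $H$, at a position between the old and new values of $s_{t+1}$. The data up to that position never change again. Thus some member of $H$ has infinitely many wrong predictions, a contradiction.

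*The conjectures.* If $(D,x)$ is not placed in the current play, conjecture $0$. Suppose it is placed in round $i$. Say that $y$ is *at risk* at a stage if, at the beginning of that stage, $x$ is chosen in a round $\ge i$ and $y$ lies in its window. Conjecture the following program, which depends only on $x$, $i$ and the current value of $s_i$.

> On input $y$, simulate the construction until a stage $s>\max(y,s_i)$ at which $y$ is not at risk. Output the value of $\gamma_x(y)$ at that stage.

Consider a token that is placed in a round $i\le t$ of the eventually fixed part of the play and is valid in round $t$. Its conjectures converge. After the stage given by the final stamp $s_i$, no round before $i$ is attacked. So $\gamma_x(y)$ can then change only while $y$ is at risk. Moreover, a position below the current stage that is not at risk never becomes so, because every new window starts at the stage of its creation. Hence the final program outputs only correct values.

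It is also total. If $x\in B_t$, validity means that $x$ was chosen before round $i$, so no position is at risk. If $x\notin B_t$, monotonicity shows that $x$ is not blocked in any round up to $t$. Its window, if any, then starts at or after $s_{t+1}$, which tends to infinity. By (S1), each $D$ has at least $\alpha$ tokens of the kind considered. □

**Lemma 5.3** *For $1\le a\le b$, there is a class $S\in(a,b)\mathbf{RobEx}$ such that $S\notin(c,n)\mathbf{Bc}$ whenever Spoiler wins the monotone game $G(a,b,c,n)$.*

**Proof.** We first use finite extensions, in the manner of Kleene and Post [14], to build a code that remains readable under operators. Let $\Theta_0,\Theta_1,\dots$ effectively list all oracle machines. Two strings *$\Theta_i$-split* if their images under $\Theta_i$ are defined and different at some argument.

Define a $K$-computable map $T$ from binary words to strings, sending the empty word to the empty string. Given $T(v)$, start with the pair $T(v)0,\ T(v)1$. For each $i\le|v|$ in turn, extend the two strings to a $\Theta_i$-splitting pair if possible. The final strings are $T(v0)$ and $T(v1)$. If $\Theta_i$ is general recursive and $|v|\ge i$, then

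$(*)$ either $T(v0)$ and $T(v1)$ $\Theta_i$-split, or all total functions extending either string have the same $\Theta_i$-image.

Effectively list all triples $(c_e,n_e,M_e)$ such that Spoiler wins the monotone game $G(a,b,c_e,n_e)$ and $M_e$ is an $n_e$-ary machine. If there are none, take $S=\emptyset$. Otherwise define blocks of functions by recursion on $e$. Choose $u_e$ larger than the least program of every function in the earlier blocks. For $1\le x\le n_e$, let $\eta_{e,x}$ be
$$T(0^e\,1\,0^{u_e}\,1\,0^x\,1),$$
padded with zeros to the greatest length among these $n_e$ strings. Block $e$ consists of the functions $f_{e,x}$ given by Lemma 5.2. Let $S$ be the union of the blocks. The required nonlearnability follows from that lemma.

Fix a general recursive $\Theta_i$, and let $g=\Theta_i(f_{e,x})$ with $e\ge i$. With oracles $K$ and $g$, we try to read the word $0^e10^{u_e}10^x1$, starting from its known prefix $v=0^i$. If $T(v0)$ and $T(v1)$ split, one value of $g$ determines the next bit. If they do not, then $g=\Theta_i(T(v0)0^\omega)$ by $(*)$. So this procedure halts, either with a program for $g$ or with $(e,u_e,x)$. A learner reading $g$ can obtain its result in the limit.

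Now let $b$ distinct members of $\Theta_i(S)$ be given. The finitely many images of blocks $e<i$ can be recognized and identified in the limit. Apply the procedure to all other inputs, and use the programs it returns. Among the inputs for which it returns a triple, let $e$ be the largest block number.

Inputs with a smaller block number are images of functions with programs below $u_e$. From $u_e$ we can compute a bound on programs for these images, so Fact 2.3 identifies them.

The inputs with block number $e$ have distinct indices $x$. Extend these indices to a set $D$ of size $\beta=\min(b,n_e)$. Find the strings $\eta_{e,x}$ in the limit, and output the sequences $h_{D,x}$ of block $e$, translated through $\Theta_i$. At most $\beta-\alpha=b-a$ of them fail. Hence $\Theta_i(S)\in(a,b)\mathbf{Ex}$. □

**Proof of Theorem 5.1.** Lemma 3.4 gives $4\Rightarrow1$. Applying 1 to each $\Theta(S)$ gives 2, and $2\Rightarrow3$ is immediate. The game is finite and hence determined, so Lemma 5.3 gives $3\Rightarrow4$. □

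By Fact 2.4, a team's success ratio above $1/3$ can be raised to exactly $1/2$. We close by showing that this fails for learning from context, by a polynomially growing margin. For a coloring $\chi$ with values $\pm1$, write $\chi(Y)=\sum_{y\in Y}\chi(y)$.

**Fact 5.4 (Matoušek [16]; Alexander [1], see also [7])** *Fix $m\ge2$ and put $\mu=\frac12-\frac1{2m}$. Every set of $n$ points in $\mathbb R^m$ has a coloring with $|\chi(Y)|=O(n^\mu)$ for all subsets $Y$ cut out by halfspaces. For every $n$, there is a set of $n$ points on which every coloring has $|\chi(Y)|=\Omega(n^\mu)$ for some such $Y$.*

**Theorem 5.5** *For every $\varepsilon>0$, there are $a,b$ with $3a>b$ and a class $S\in(a,b)\mathbf{RobEx}$ such that, for all sufficiently large $n$,*
$$n/2-o(n)\le A_{\mathbf{Ex}}(S,n)\le A_{\mathbf{Bc}}(S,n)\le n/2-n^{1/2-\varepsilon}.$$

**Proof.** Choose $m$ with $\mu>1/2-\varepsilon$. Let $\Delta=O(b^\mu)$ be the upper bound of Fact 5.4 for $b$ points. Fix $b$ so large that $a=\lfloor b/3\rfloor+1$ satisfies $a\le(b-3\Delta)/2$. Take $S$ from Lemma 5.3. The lower bound follows from Lemmas 3.4 and 3.6 with $k=2$.

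For $n\ge b$, identify $X$ with a point set on which every coloring has $|\chi(Z)|\ge\Gamma$ for some halfspace subset $Z$, where $\Gamma=\Omega(n^\mu)$. Split each $b$-element set $D$ into color classes $D^+$ and $D^-$ whose sizes differ by at most $\Delta$ within every halfspace. In particular, $|D^\pm|\ge(b-\Delta)/2$. Spoiler plays three rounds.

1. For every $D$, he places the tokens of $D$ on $D^+$. After Chooser's answer, let $\chi$ be $+1$ on $F_1$ and $-1$ elsewhere. Let $Y$ be a halfspace subset maximizing $\chi(Y)$.
2. He blocks $F_1\cap Y$ and places the tokens of each $D$ on $D^-\cap Y$.
3. He blocks $F_1\cup(F_2\setminus Y)$ and places the tokens of each $D$ on $D^-\setminus Y$.

The blocked sets increase. The valid tokens of $D$ include those on $D^+$ in round 1, those on $(D^+\setminus Y)\cup(D^-\cap Y)$ in round 2, and those on $D^-$ in round 3. Each of these sets has at least $(b-3\Delta)/2$ elements, so (S1) holds. If a move would violate (S2), we regard it as answered by the empty set, and Spoiler merges it with his next move, if any. This does not affect validity.

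If Chooser survives all three rounds, then
$$c\le|F_1|,\qquad c\le|F_1\setminus Y|+|Y\setminus F_1|+|F_2\setminus Y|,\qquad c\le n-|F_1|-|F_2\setminus Y|.$$
The first inequality gives $2c\le n+\chi(X)$. The sum of the other two gives $2c\le n-\chi(Y)$.

Take a halfspace subset $Z$ with $|\chi(Z)|\ge\Gamma$. If $\chi(Z)\ge\Gamma$, then $2c\le n-\Gamma$. Otherwise $\chi(Y)\ge\chi(X\setminus Z)\ge\chi(X)+\Gamma$, and adding the two bounds gives $4c\le2n-\Gamma$. So Spoiler wins the monotone game whenever $c>n/2-\Gamma/4$. The upper bound now follows from Lemma 5.3. □

## 6 Conclusion

We have shown that learning from arbitrary context obeys a discrete law. For every class of computable functions, the fraction of tasks that can be guaranteed under **Ex** or **Bc** tends to $0$ or to the reciprocal of an integer, and all these values occur.

The results also locate the role of coding. Robustness changes none of the inclusions between the criteria $(a,b)\mathbf{Ex}$. Hyperrobustness removes the whole advantage of context for **Ex**-learning when a majority of the tasks must be learned. When at most half must be learned, context still reaches classes outside **Bc**.

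Two questions remain open. First, the Ramsey argument gives only a very slowly vanishing relative error, while Theorem 5.5 gives a shortfall of nearly $\sqrt n$. Is the shortfall in case 2 of Theorem 3.2 always at most $n^{1/2+o(1)}$? Second, our simulation for **Bc** uses the unrestricted game, whereas our diagonalization uses the monotone one. Do the criteria $(a,b)\mathbf{Bc}$ have exactly the same inclusions as the criteria $(a,b)\mathbf{Ex}$?

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[2] D. Angluin, W. I. Gasarch, and C. H. Smith. Training sequences. *Theoretical Computer Science*, 66:255–272, 1989.

[3] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

[4] R. Beigel, M. Kummer, and F. Stephan. Quantifying the amount of verboseness. *Information and Computation*, 118:73–90, 1995.

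[5] R. Caruana. Multitask learning. *Machine Learning*, 28:41–75, 1997.

[6] J. Case, S. Jain, M. Ott, A. Sharma, and F. Stephan. Robust learning aided by context. In *Proceedings of the Eleventh Annual Conference on Computational Learning Theory*, 1998.

[7] B. Chazelle, J. Matoušek, and M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete and Computational Geometry*, 13:363–381, 1995.

[8] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 68:1–17, 1961.

[9] R. V. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.

[10] M. Fulk. Robust separations in inductive inference. In *Proceedings of the 31st Annual Symposium on Foundations of Computer Science*, pages 405–410, 1990.

[11] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Second edition, Wiley, 1990.

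[12] S. Jain, C. H. Smith, and R. Wiehagen. Robust learning is rich. *Journal of Computer and System Sciences*, 62:178–212, 2001.

[13] E. Kinber, C. H. Smith, M. Velauthapillai, and R. Wiehagen. On learning multiple concepts in parallel. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 175–181, 1993.

[14] S. C. Kleene and E. L. Post. The upper semi-lattice of degrees of recursive unsolvability. *Annals of Mathematics*, 59:379–407, 1954.

[15] M. Kummer and F. Stephan. Inclusion problems in parallel learning and games. *Journal of Computer and System Sciences*, 52:403–420, 1996.

[16] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete and Computational Geometry*, 13:593–601, 1995.

[17] M. Ott and F. Stephan. Avoiding coding tricks by hyperrobust learning. *Theoretical Computer Science*, 284:161–180, 2002.

[18] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

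[19] L. Pitt and C. H. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.

[20] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.

[21] B. A. Trakhtenbrot. On the frequency computation of functions. *Algebra i Logika*, 2:25–32, 1963. In Russian.
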